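# THE EFFECT OF ADDED NOISE ON THE EFFICACY FUNCTIONAL OF A RANK TEST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $F$ be a distribution function with density $f$, let $\psi$ be positive and continuous on $(0,1)$, and put $w=1/\psi$. The functional $\theta(F)=\int\psi(F)f^2dx$ determines the efficacy of the rank test whose score function has derivative $\psi$. This paper asks when $\theta$ can be increased by adding independent noise to the observations, that is, by smoothing $F$. No noise increases $\theta$ at any $F$ if and only if $w$ is concave. For normal noise a weaker condition is necessary and sufficient. When $\psi$ is twice continuously differentiable, it is that $\int(w''/w)z^2\le 8\int z'^2$ for all smooth $z$ with compact support in $(0,1)$. Among nondegenerate noise laws with finite variance these two conditions are the extremes, and concavity is necessary for a given law exactly when that law violates Cramér's condition. The weights $\psi$ for which noise can multiply $\theta$ by at most a bounded factor are also characterized. For the squared-rank test, normal noise never increases $\theta$, while the toss of a fair coin can multiply it by an arbitrarily large factor.

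*Key words and phrases:* Density functional; convolution; kernel smoothing; Pitman efficacy; Chernoff-Savage statistic; Cramér's condition; Hardy's inequality.

## 1. Introduction

Let $X$ have an absolutely continuous distribution function (df) $F$ with density $f$. Let $Y$, the noise, be independent of $X$, with an arbitrary df $K$. Writing $(g*K)(x)=Eg(x-Y)$, the sum $X+Y$ has df $F*K$ and density $f*K$. Throughout, $\psi$ is positive and continuous on $(0,1)$, $w=1/\psi$, and

$$\theta(F)=\int\psi[F(x)]f^2(x)\,dx. \tag{1.1}$$

The value $\infty$ is allowed, and the integrand is $0$ where $F$ is $0$ or $1$. This is the location case of the functional estimated by Ahmad and Lin (1976). Under the usual regularity conditions, the efficacy of the Chernoff-Savage (1958) test with $J'=\psi$ is $\theta^2(F)$ times a constant free of $F$. All results below are statements about $\theta$ itself.

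The estimate of Ahmad and Lin rests on a kernel estimate of $F$. Its expectation is $F*K$, where $K$ is the df of the rescaled kernel. The same convolution describes data observed with error. In either setting one expects $\theta$ to go down, as Fisher information does (Stam (1959)). We ask for which $\psi$ and $K$ this is true.

Let $\mathcal M(K)$ be the class of $\psi$ such that

$$\theta(F*K)\le\theta(F)\quad\text{for every absolutely continuous df }F. \tag{1.2}$$

Since $\theta$ is translation invariant and scales inversely with $X$, the class $\mathcal M(K)$ does not depend on the location or scale of $K$. Let $\mathcal M_0$ be the class of $\psi$ with $w$ concave, and let $\Phi$ be the standard normal df. We prove that, for every nondegenerate $K$ with finite variance,

$$\mathcal M_0\subset\mathcal M(K)\subset\mathcal M(\Phi). \tag{1.3}$$

We identify $\mathcal M(\Phi)$, and we find all such $K$ for which the first inclusion is an equality.

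The earlier results known to us concern particular tests or particular $F$. For the Wilcoxon test $\psi=1$, and (1.2) is Young's inequality. Kay (2000) observed that noise can improve the sign detector. Chen, Varshney, Kay and Michels (2009), in the closest earlier work, studied such improvement for the sign, Wilcoxon and dead-zone detectors. Sen, Jurečková and Picek (2013) treated rank tests under measurement error. The dispersion theorem of Lewis and Thompson (1981) implies $\theta(F*K)\le\theta(F)$ for all $\psi$ and $K$ when $f$ is log-concave. Three of our tools are borrowed. The sufficiency of concavity is the usual convexity argument for Fisher information. The integrations by parts in Section 3 are of the kind used to find dissipated energies with power weights for diffusion equations (Laugesen (2005), Jüngel and Matthes (2006)). The upper bound in Section 4 is Schur's test.

Section 2 treats the first inclusion in (1.3), and Section 3 treats normal noise. Section 4 determines when the gain from noise is bounded. Examples and remarks are collected in Section 5.

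## 2. Monotonicity under General Noise

Call a nondecreasing function with values in a compact subinterval of $(0,1)$ a *partial df*. Call it *regular* if it is absolutely continuous with a square integrable derivative. Formula (1.1) applies to regular partial df's, and convolution preserves both classes. We write $\kappa(t)=Ee^{itY}$, and $\|\cdot\|$ for the $L^2$ norm.

Two lemmas are proved at the end of the section. Lemma 2.3 shows that an inequality

$$\theta(F*K)\le\Gamma\,\theta(F) \tag{2.1}$$

holds for all absolutely continuous df's if and only if it holds for all regular partial df's. Lemma 2.4 shows that, under Condition (ii) below, (2.1) forces

$$\int\psi(F*K)\,(g*K)^2dx\le\Gamma\int\psi(F)\,g^2dx \tag{2.2}$$

for every partial df $F$ and every bounded $g\ge0$ with compact support. Here $g$ need have no relation to $F$.

**THEOREM 2.1.** *If $w$ is concave, then $\psi\in\mathcal M(K)$ for every df $K$. Conversely, assume the conditions*

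*(i) $K$ is nondegenerate and has finite variance;*

*(ii) $\limsup_{t\to\infty}|\kappa(t)|=1$.*

*Then $\psi\in\mathcal M(K)$ implies that $w$ is concave.*

Condition (ii) is the failure of Cramér's condition. It holds for every lattice law, and in particular for a fair coin.

**PROOF.** Let $w$ be concave and let $F$ be a regular partial df. By the inequalities of Schwarz and Jensen,

$$(f*K)^2\le[w(F)*K]\,[(\psi(F)f^2)*K]\le w(F*K)\,[(\psi(F)f^2)*K].$$

Dividing by $w(F*K)$ and integrating gives $\theta(F*K)\le\theta(F)$, and Lemma 2.3 applies.

For the converse, suppose that $\psi\in\mathcal M(K)$ and $w$ is not concave. Then there are $0<a<b<1$ and an affine function $\ell$ with $w=\ell$ at $a$ and $b$, and $w<\ell$ on $(a,b)$. Put

$$F=a+(b-a)1_{[0,\infty)},\qquad q=w(F),\qquad \chi(x)=(1-|x|/L)_+,\qquad g=q\chi.$$

Since $q=\ell(F)$, we have $q*K=\ell(F*K)$. For each $x$,

$$(q\chi^2)*K-\frac{(g*K)^2}{q*K}=\min_c E\{q(x-Y)[\chi(x-Y)-c]^2\}\le(\max q)\,E[\chi(x-Y)-\chi(x)]^2.$$

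The integral of the right side is at most $(\max q)EY^2\|\chi'\|^2=2(\max q)EY^2/L$. Also $\int(q\chi^2)*K=\int\psi(F)g^2$. Hence (2.2), with $\Gamma=1$, gives

$$\int\Big[\frac1{w(F*K)}-\frac1{\ell(F*K)}\Big](g*K)^2dx\le\frac{2(\max q)EY^2}{L}. \tag{2.3}$$

Now $F*K=a+(b-a)K$. The bracket is therefore nonnegative, and it is positive on the set $\{0<K<1\}$, which has positive length by (i). As $L\to\infty$, $g*K\to q*K>0$ pointwise. Fatou's lemma contradicts (2.3). $\square$

**THEOREM 2.2.** *Assume that (i) holds and (ii) fails. Then there is an $\varepsilon>0$ such that $\mathcal M(K)$ contains $1+\varepsilon\rho$ whenever $\rho\in C^1[0,1]$, $|\rho|\le1$ and $|\rho'|\le1$. In particular it contains $1+\varepsilon u$, whose reciprocal is not concave.*

**PROOF.** Take $EY=0$ and $\varepsilon\le1/2$. We may assume $f\in L^2$, since otherwise $\theta(F)=\infty$. Let a tilde denote the Fourier transform, let $c$ and $C$ denote positive constants depending only on $K$, and put

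$$\mathcal E=\int\min(1,t^2)\,|\tilde f(t)|^2dt.$$

As (ii) fails, $K$ is not a lattice law, so $|\kappa|$ is bounded away from $1$ outside each neighborhood of $0$. Together with (i), this gives $1-|\kappa(t)|^2\ge c\min(1,t^2)$. By Plancherel's theorem,

$$\|f\|^2-\|f*K\|^2\ge c\,\mathcal E. \tag{2.4}$$

Let $P=F*\Phi$ and $p=P'$. Let $H$ be either $F$ or $F*K$, and put $h=H'$ and $D=H-P$. Since $|\tilde h-\tilde p|\le C\min(1,t^2)|\tilde f|$ and $|\tilde D|=|\tilde h-\tilde p|/|t|$, we have

$$\|h-p\|^2+\|D\|^2+\|p'\|^2\le C\mathcal E. \tag{2.5}$$

Furthermore $\int p^4=-3\int Pp^2p'\le3\|p^2\|\,\|p'\|$, so that $\|p^2\|\le3\|p'\|$. As $|D|\le1$,

$$\int D^2p^2\le\int|D|p^2\le\|D\|\,\|p^2\|\le C\mathcal E. \tag{2.6}$$

Write $\int\rho(H)h^2-\int\rho(P)p^2=I_1+I_2+I_3+I_4$, where

$$I_1=\int\rho(H)(h-p)^2,\qquad I_2=2\int[\rho(H)-\rho(P)]\,p\,(h-p),\qquad I_3=\int[\rho(H)-\rho(P)]\,p^2,$$

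$$I_4=2\int\rho(P)\,p\,D'=-2\int D\,[\rho'(P)p^2+\rho(P)p'].$$

Since $|\rho(H)-\rho(P)|\le|D|$, each $|I_j|$ is at most $C\mathcal E$ by (2.5) and (2.6). Applying this to both choices of $H$ and using (2.4), we get

$$\theta(F)-\theta(F*K)\ge(c-C\varepsilon)\,\mathcal E.$$

This is nonnegative for small $\varepsilon$. $\square$

It remains to establish the two lemmas.

**LEMMA 2.3.** *Fix $K$ and $0<\Gamma<\infty$. Then (2.1) holds for every absolutely continuous df if and only if it holds for every regular partial df.*

**PROOF.** Let $F$ be a df with $\theta(F)<\infty$. Then $F_\eta=\min\{\max(F,\eta),1-\eta\}$ is a regular partial df with $\theta(F_\eta)\le\theta(F)$. As $\eta\downarrow0$, we have $F_\eta*K\to F*K$ and $F_\eta'*K\uparrow f*K$ almost everywhere. Fatou's lemma carries (2.1) from $F_\eta$ to $F$.

Conversely, let $F$ be a regular partial df. Let $F_L$ be the df that equals $F$ on $[-L,L]$ and, outside this interval, satisfies $F_L'=L^{-1}\min\{1,w(F_L)\}$ as long as $0<F_L<1$. The substitution $u=F_L(x)$ in the tails gives $\theta(F_L)\le\theta(F)+1/L$. As $L\to\infty$,

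$$F_L*K\to F*K\qquad\text{and}\qquad F_L'*K\ge(f1_{[-L,L]})*K\uparrow f*K.$$

Fatou's lemma carries (2.1) from $F_L$ to $F$. $\square$

**LEMMA 2.4.** *Assume (ii), and assume that (2.1) holds for every absolutely continuous df. Then (2.2) holds for every partial df $F$ and every bounded $g\ge0$ with compact support.*

**PROOF.** We may take $F$ regular. Indeed, its convolutions with normal laws of vanishing variance are regular, and (2.2) passes to the limit by dominated convergence.

Choose $t_n\to\infty$ with $|\kappa(t_n)|\to1$, and put $b_n=\arg\kappa(t_n)$. Then

$$E|e^{i(t_nY-b_n)}-1|^2=2-2|\kappa(t_n)|\to0.$$

Let $s\ge0$ be continuous with period $2\pi$, mean $\varepsilon$ and mean square $1$. Here $\varepsilon$ can be made as small as we please. Put $g_n(x)=g(x)s(t_nx)$. By Minkowski's inequality, the $L^2$ distance between $g_n*K$ and $(g*K)(x)s(t_nx-b_n)$ is at most

$$\|g\|\,E\sup_v|s(v-t_nY)-s(v-b_n)|,$$

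which tends to $0$. Approximating $s$ and $s^2$ by trigonometric polynomials and using the Riemann-Lebesgue lemma, we obtain $\int g_n\to\varepsilon\int g$ and

$$\int\psi(F)g_n^2\to\int\psi(F)g^2,\qquad\int\psi(F*K)(g_n*K)^2\to\int\psi(F*K)(g*K)^2. \tag{2.7}$$

A diagonal choice, with $\varepsilon\to0$, now gives a sequence $g_m\ge0$ that satisfies (2.7) and has $\int g_m\le m^{-2}$. By (2.7) it is bounded in $L^2$. Put

$$F_m(x)=F(x)+m\int_{-\infty}^xg_m.$$

Then $F_m\to F$ uniformly, and for large $m$, $F_m$ is a regular partial df with derivative $f+mg_m$. Consequently

$$m^{-2}\theta(F_m)\to\int\psi(F)g^2,\qquad m^{-2}\theta(F_m*K)\to\int\psi(F*K)(g*K)^2.$$

By Lemma 2.3, (2.1) holds for $F_m$, and (2.2) follows. $\square$

## 3. Monotonicity under Normal Noise

The proof of Lemma 2.4 uses narrow peaks of the density that survive convolution. Normal noise destroys such peaks, and the criterion changes accordingly. The method is to differentiate $\theta$ with respect to the noise variance. On the quantile scale the derivative is a quadratic form in $f^{3/2}$.

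**THEOREM 3.1.** *The function $\psi$ belongs to $\mathcal M(\Phi)$ if and only if*

$$\int_0^1\psi\,(y'^2-3yy'')\,du\ge0\quad\text{for all }y\in C_c^\infty(0,1). \tag{3.1}$$

*If $\psi$ is twice continuously differentiable, this is equivalent to*

$$\int_0^1\frac{w''}{w}\,z^2\,du\le8\int_0^1z'^2\,du\quad\text{for all }z\in C_c^\infty(0,1). \tag{3.2}$$

**PROOF.** Suppose first that $\psi$ is $C^2$. For $y$ in the Sobolev space $H^1$ with compact support in $(0,1)$, put

$$Q(y)=\int_0^1(8\psi y'^2-3\psi''y^2)\,du.$$

For smooth $y$, two integrations by parts show that $Q(y)$ is twice the integral in (3.1). With $z=\psi^{1/2}y$, another integration by parts gives

$$\int\psi y'^2=\int z'^2+\int\frac{(\psi^{1/2})''}{\psi^{1/2}}\,z^2.$$

Since $w''/w=2(\psi'/\psi)^2-\psi''/\psi$, it follows that $Q(y)=\int[8z'^2-(w''/w)z^2]$. By density, (3.1) and (3.2) are each equivalent to $Q\ge0$.

Let $F$ be a nonconstant regular partial df, with limits $a$ and $b$ at $-\infty$ and $\infty$. Let $F_t$ be its convolution with the normal law of mean $0$ and variance $2t$. For $t>0$ the derivative $f_t$ is positive, it and all its derivatives lie in $L^2$, and $\partial_tF_t=f_t'$. Therefore

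$$\begin{aligned}
\frac d{dt}\theta(F_t)&=\int[\psi'(F_t)f_t'f_t^2+2\psi(F_t)f_tf_t'']\,dx\\
&=-\int\psi'(F_t)f_t^2f_t'\,dx-2\int\psi(F_t)f_t'^2\,dx\\
&=\frac13\int\psi''(F_t)f_t^4\,dx-2\int\psi(F_t)f_t'^2\,dx.
\end{aligned}$$

Define $y_t$ on $(a,b)$ by $y_t(F_t(x))=f_t^{3/2}(x)$, and let it be $0$ elsewhere. It tends to $0$ at $a$ and $b$. Under the substitution $u=F_t(x)$,

$$y_t^2\,du=f_t^4\,dx,\qquad y_t'^2\,du=\tfrac94f_t'^2\,dx.$$

Thus $y_t\in H^1$ and

$$\frac d{dt}\theta(F_t)=-\frac19\,Q(y_t). \tag{3.3}$$

As $t\downarrow0$, $f_t\to f$ in $L^2$ and $F_t\to F$ uniformly, so $\theta(F_t)\to\theta(F)$. Hence $Q\ge0$ implies $\theta(F_t)\le\theta(F)$, and Lemma 2.3 gives $\psi\in\mathcal M(\Phi)$.

Suppose instead that $Q(y)<0$ for some $y$. Since $Q(|y|)=Q(y)$, smoothing $|y|$ produces a nonnegative $y_*\in C_c^\infty(a,b)$ with $Q(y_*)<0$, for some $0<a<b<1$. For small $\varepsilon>0$ the function

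$$y_0=y_*+\varepsilon[(u-a)(b-u)]_+^{3/2}$$

still has $Q(y_0)<0$. The function $y_0^{2/3}$ is smooth on $[a,b]$, positive inside, and zero at the ends. Let $F$ solve

$$F'=y_0^{2/3}(F),\qquad F(0)=(a+b)/2.$$

Then $F$ is a regular partial df. Each derivative of $f$ is bounded in absolute value by a multiple of $f$, and so lies in $L^2$. Thus (3.3) holds at $t=0$, with this $y_0$, and $\theta(F_t)>\theta(F)$ for small $t$. By Lemma 2.3, $\psi\notin\mathcal M(\Phi)$.

Finally, let $\psi$ be merely continuous, and fix $I=(\eta,1-\eta)$. For $\varepsilon<\eta$, let $\psi_\varepsilon$ be the average of the translates $\psi(\cdot+s)$, $|s|<\varepsilon$, against a smooth probability density. The argument above shows that the following two properties of $\psi_\varepsilon$ are equivalent:

(a) normal noise does not increase its functional at any regular partial df with values in a compact subset of $I$;

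(b) it satisfies (3.1) for all $y\in C_c^\infty(I)$.

Adding a constant to a partial df commutes with convolution. Hence $\psi\in\mathcal M(\Phi)$ implies (a), by Lemma 2.3 and averaging. Translating $y$ shows in the same way that (3.1) implies (b). Both (a) and (b) pass to $\psi$ as $\varepsilon\to0$, because $\psi_\varepsilon\to\psi$ uniformly on $I$. Since $\eta$ is arbitrary, Lemma 2.3 completes the proof. $\square$

**THEOREM 3.2.** *Assume (i). Then $\mathcal M(K)\subset\mathcal M(\Phi)$.*

**PROOF.** Standardize $K$, and let $K_n$ be the df of the sum of $n$ independent copies of $Y/n^{1/2}$. Let $\psi\in\mathcal M(K)$ and let $F$ be a regular partial df. Applying (1.2) $n$ times, in the form given by Lemma 2.3, we get $\theta(F*K_n)\le\theta(F)$. By the central limit theorem $F*K_n\to F*\Phi$ pointwise. By Plancherel's theorem and dominated convergence, $f*K_n\to f*\Phi$ in $L^2$. Hence $\theta(F*\Phi)\le\theta(F)$, and Lemma 2.3 applies. $\square$

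## 4. Boundedness of the Gain

When $w$ is not concave, one may ask how large the increase in $\theta$ can be. For $u,v\in(0,1)$ put

$$r(u,v)=\max\Big\{\frac uv,\ \frac{1-u}{1-v}\Big\}.$$

Note that $r\ge1$.

**THEOREM 4.1.** *There is a $\Gamma<\infty$ such that (2.1) holds for all $K$ and all absolutely continuous $F$ if and only if, for some $C<\infty$ and $0\le\gamma<2$,*

$$\psi(v)\le C\,r(u,v)^\gamma\,\psi(u)\quad\text{for all }u,v\in(0,1). \tag{4.1}$$

*In that case one may take $\Gamma=8C/(2-\gamma)$.*

**PROOF.** Assume (4.1). Let $F$ be a regular partial df, $H=F*K$ and $q=w^{1/2}$. By (4.1),

$$q(u)\le C^{1/2}q(v)\Big[\frac uv+\frac{1-u}{1-v}\Big].$$

Taking $u=F(x-Y)$ and $v=H(x)$, and averaging over $Y$, gives $q(F)*K\le2C^{1/2}q(H)$. By the Schwarz inequality,

$$(f*K)^2\le2C^{1/2}q(H)\,[(f^2/q(F))*K].$$

Fubini's theorem and a second use of (4.1) now give

$$\theta(H)\le2C^{1/2}\int\frac{f^2(x)}{q[F(x)]}\,E\frac1{q[H(x+Y)]}\,dx\le2C\int\psi[F(x)]f^2(x)\,E\,r\big(F(x),H(x+Y)\big)^{\gamma/2}dx. \tag{4.2}$$

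Since $F$ is nondecreasing,

$$H(x+y)\ge F(x)K(y),\qquad1-H(x+y)\ge[1-F(x)][1-K(y-)].$$

Each of $K(Y)$ and $1-K(Y-)$ is stochastically at least as large as a uniform variable on $(0,1)$. The last expectation in (4.2) is therefore at most $2\int_0^1s^{-\gamma/2}ds=4/(2-\gamma)$. With Lemma 2.3 this proves sufficiency.

Conversely, let (2.1) hold for all $F$ and $K$, with $\Gamma\ge1$. Fix

$$1>u\ge v_1>\dots>v_m>v_{m+1}=0.$$

Let $K$ put mass $(v_j-v_{j+1})/u$ at $-j$, for $j=1,\dots,m$, and the remaining mass at $0$. This lattice law satisfies (ii). Apply Lemma 2.4 with $F=\eta+(u-\eta)1_{[0,\infty)}$ and $g=1_{[0,1)}$. On $[-j,-j+1)$ we have

$$F*K=\eta+(u-\eta)v_j/u,\qquad g*K=(v_j-v_{j+1})/u.$$

Letting $\eta\to0$ in (2.2), we obtain

$$\sum_{j=1}^m(v_j-v_{j+1})^2\psi(v_j)\le\Gamma u^2\psi(u). \tag{4.3}$$

Put $S(u)=u^2\psi(u)$. The case $m=1$ gives $S(v)\le\Gamma S(u)$ whenever $v\le u$. Now fix an integer $m\ge8\Gamma^2$, and put $R=2^{m-1}$ and $v_j=2^{1-j}u$. Then

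$$m\,S(u/R)\le\Gamma\sum_{j=1}^mS(v_j)\le4\Gamma^2S(u),$$

so that $S(u/R)\le S(u)/2$. If $uR^{-i-1}<v\le uR^{-i}$ with $i\ge0$, it follows that

$$S(v)\le\Gamma2^{-i}S(u)\le2\Gamma\,(v/u)^{1/(m-1)}S(u).$$

This is (4.1) for $v\le u$, with $C=2\Gamma$ and $\gamma=2-1/(m-1)$. Changing the signs of $X$ and $Y$ replaces $\psi(u)$ by $\psi(1-u)$ and gives the case $v>u$. $\square$

## 5. Examples and Remarks

The Wilcoxon and Savage tests have $w=1$ and $w=1-u$. The normal scores test has $w=\Phi'\circ\Phi^{-1}$, for which $w''=-1/w$. No noise increases $\theta$ for any of these three tests. For other weights the criteria separate as follows.

| $\psi(u)$ | No noise increases $\theta$ | Normal noise never increases $\theta$ | Gain bounded over all noise |
|---|---|---|---|
| $u^k$ or $[u(1-u)]^k$ | $-1\le k\le0$ | $-2\le k\le1$ | $-2<k\le0$ |
| $e^{cu}$ | $c=0$ | $c^2\le8\pi^2$ | all $c$ |

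The first and last criteria are checked directly from concavity and (4.1). The entries for normal noise come from (3.2).

For $u^k$ we have $w''/w=k(k+1)/u^2$. Hardy's inequality $\int z^2/u^2\le4\int z'^2$, whose constant is best possible on every interval $(0,\eta)$, gives the condition $k(k+1)\le2$.

For $s^k$, where $s=u(1-u)$, we have
$$w''/w=k(k+1)/s^2-2k(2k+1)/s.$$
Necessity follows as before. For sufficiency, the second term is nonpositive when $k\notin[-1,0]$, and $\int z^2/s^2\le4\int z'^2$ because $4(s^{1/2})''=-s^{-3/2}$.

For $e^{cu}$ we have $w''/w=c^2$, and Wirtinger's inequality, with its best constant $\pi^2$, applies.

Thus normal noise can increase $\theta$ for cubed ranks, $J(u)=u^3$, but never for squared ranks, $J(u)=u^2$. Yet for squared ranks the gain from a fair coin is unbounded. Indeed, the reflected form of (4.3), with $m=1$ and two equal masses, reads $\psi((1+u)/2)\le4\Gamma\psi(u)$, and this fails as $u\to0$. The noise moves half of a narrow peak from the bottom of the distribution, where the score is flat, to its middle.

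Monotonicity under all noise limits robustness. Let $J(1-u)=-J(u)$ with $J$ integrable. The breakdown point $\beta$ of the one-sample rank estimate is determined by

$$\int_{1/2}^{1-\beta/2}J=\int_{1-\beta/2}^1J$$

(Huber (1981), Section 3.4). If $w$ is concave, then $J$ is convex on $[1/2,1)$ and $J(u)/(u-1/2)$ is nondecreasing there. Comparison with a linear score gives $\beta\le1-2^{-1/2}$, the value for the Hodges-Lehmann estimate. For any such score with a higher breakdown point and a positive continuous derivative, a fair coin therefore increases $\theta$ at some $F$.

For a kernel estimate $\hat F$ whose kernel has df $K$, the inequality $\theta(E\hat F)\le\theta(F)$ holds for every $F$ and every bandwidth exactly when $\psi\in\mathcal M(K)$. By Theorem 3.2, no kernel of finite variance has this property for a weight for which the normal kernel lacks it. With the normal kernel and under (3.1), $\theta(\hat F)$ is a nonincreasing function of the bandwidth for every sample. This last statement concerns the plug-in value, not the double sum used by Ahmad and Lin.

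We have not determined $\mathcal M(K)$ for nonnormal laws that satisfy Cramér's condition, such as the uniform. For those with finite variance, our results give (1.3) and the strictness of its first inclusion. The constant in Theorem 4.1 is not claimed to be best possible.
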